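# ON NEWTON'S METHOD FOR A CLASS OF NONSYMMETRIC ALGEBRAIC RICCATI EQUATIONS WITH NO POSITIVE SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $m\times n$ matrix equation $XCX-XD-AX+B=0$, where $m\le n$, $B$ and $C$ are positive, and $I\otimes A+D^T\otimes I$ is a nonsingular M-matrix. If it has a positive solution, the Newton sequence started at zero is increasing. We show that otherwise, in exact arithmetic, the sequence always stops increasing, and does so early. Let $\delta$ be the logarithm of the least factor by which $B$ must be divided for a positive solution to exist, and let $C$ have rank at most $r$. Then there are at most $1+\log_2(r+4r/\sinh\delta)$ increasing steps, whatever the coefficients. This bound is best possible for large $\delta$. For $r=1$ the exact worst case is found for every $\delta$. For $\delta\le1$ there are at most $\frac12\log_2(1/\delta)+\frac52m\log_2(4m)$ increasing steps, and the last term cannot be replaced by $o(m)$.

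**Key words.** nonsymmetric algebraic Riccati equations, M-matrices, Newton's method, nonexistence of positive solutions, iteration bounds

**AMS subject classifications.** 15A24, 65F45, 65H10

## 1. Introduction

Transport theory and fluid queues lead to algebraic Riccati equations

$$\mathcal R(X)=XCX-XD-AX+B=0, \tag{1.1}$$

in which the unknown $X$ is a real $m\times n$ matrix (see [2]). Inequalities between matrices will be understood entrywise. A Z-matrix is a real square matrix $M$ with no positive entry off the diagonal. We denote its least real eigenvalue by $\tau(M)$, and call $M$ an M-matrix if $\tau(M)>0$. Guo and Laub [7] introduced the class of equations with

$$B>0,\qquad C>0,\qquad I\otimes A+D^T\otimes I\ \text{ an M-matrix}, \tag{1.2}$$

and these conditions are assumed throughout. Transposition preserves the class, so we take $m\le n$. The integer $r$ is an upper bound for the rank of $C$.

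Newton's method with $X_0=0$ is given by

$$A_kH_k+H_kD_k=R_k,\qquad X_{k+1}=X_k+H_k, \tag{1.3}$$

where $A_k=A-X_kC$, $D_k=D-CX_k$, and $R_k=\mathcal R(X_k)$. All statements about it refer to exact arithmetic.

**THEOREM 1.1** ([7, Theorem 2.1]). *If* (1.1) *has a positive solution, then it has a minimal one $S$, the Newton sequence is well defined, $X_0<X_1<\cdots$, and $X_k\to S$. Moreover, $\tau(A-SC)+\tau(D-CS)\ge0$.*

A single Newton step that is not positive therefore proves that no positive solution exists. Guo and Laub pointed this out in [7, Remark 4.1], built the test into their Algorithm 4.4, and saw it succeed at the seventh step in a $2\times2$ example. They claimed only that it often works. We ask whether it always works, and how long one may have to wait.

Define the *stopping index* $\kappa$ to be the least $k$ for which the Sylvester equation in (1.3) has no positive solution $H_k$, with $\kappa=\infty$ if there is no such $k$. Thus $\kappa$ counts the increasing steps before the first failure. Define also

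$$t_*=\sup\{t>0:\ \text{(1.1) with } tB \text{ in place of } B \text{ has a positive solution}\},\qquad \delta=-\ln t_*.$$

When positive, $\delta$ is a relative distance to solvability.

The later analysis of Newton's method for (1.1) concerns equations that have a nonnegative solution; see [2, 5, 6]. Explicit iteration bounds are known for general polynomial systems with nonnegative coefficients [3, 13], but they assume that a solution exists and depend on the sizes of the coefficients or of the solution. The convergence theorem of [11] for combinatorial systems applies inside the disk of convergence, which here means $t<t_*$. We know of no earlier bound for $\kappa$.

In Section 3 we prove that an equation with no positive solution has $\delta>0$ and

$$\kappa\le 1+\log_2\Big(r+\frac{4r}{\sinh\delta}\Big). \tag{1.4}$$

No norm, condition number, or ratio of entries appears in this bound. For $r=1$, which includes the transport equation, we show that the scalar equation is exactly the worst case. In Section 4 we prove that

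$$\kappa\le\tfrac12\log_2(1/\delta)+\tfrac52\,m\log_2(4m)\qquad(0<\delta\le1). \tag{1.5}$$

The examples in Section 5 show that (1.4) is best possible when $\sinh\delta>4r$, and that the last term of (1.5) cannot be less than $m/11-2$.

The following facts are standard (see [1]) and will be used without comment.

**THEOREM 1.2.** *A Z-matrix $M$ is an M-matrix if and only if $M^{-1}\ge0$, and if and only if $Mv>0$ for some $v>0$. If $M$ is an M-matrix, then:*

1. *its principal submatrices are M-matrices;*
2. *every Z-matrix $M'\ge M$ is an M-matrix, and $\det M'\ge\det M>0$;*
3. *for $N\ge0$, $M-N$ is an M-matrix if and only if the spectral radius $\rho(M^{-1}N)$ is less than one.*

## 2. Newton's method and a factorization

Let $M_k=I\otimes A_k+D_k^T\otimes I$. We have $R_0=B$ and $R_{k+1}=H_kCH_k$. Hence $R_k>0$ and $M_k$ is a Z-matrix for $k\le\kappa$. For such $k$, (1.3) has a positive solution if and only if $M_k$ is an M-matrix. So $\kappa\ge1$ is the first index at which $\tau(M_k)=\tau(A_k)+\tau(D_k)$ is not positive.

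Replacing $A,D$ by $A+\mu I,\ D-\mu I$ changes neither the equation nor the iterates. For any given $k<\kappa$ we can therefore arrange by such a shift that

$$k<\kappa,\qquad A_k\text{ and }D_k\text{ are M-matrices}. \tag{2.1}$$

The same then holds for all smaller indices. For $-\tau(A)<\mu<\tau(D)$ we define the positive matrix

$$F(\mu)=(A+\mu I)^{-1}B(D-\mu I)^{-1}C,$$

and we write $F=F(0)$ when $A$ and $D$ are M-matrices. Under (2.1), put

$$Q=A-BD^{-1}C,\qquad V_k=I-X_kD^{-1}C,\qquad Z_k=R_kD^{-1}C,$$

$$P_k=A_k^{-1}R_kD_k^{-1}C,\qquad T_k=A_k^{-1}H_kC,\qquad T_k'=H_kD_k^{-1}C.$$

**LEMMA 2.1.** *Under* (2.1), *$V_k$ is an M-matrix, and*

$$Q=A_kV_k-Z_k=A_k(I-P_k)V_k, \tag{2.2}$$

$$P_k=T_k+T_k',\qquad A_{k+1}=A_k(I-T_k),\qquad V_{k+1}=(I-T_k')V_k. \tag{2.3}$$

*Proof.* We have $\rho(X_kD^{-1}C)=\rho(D^{-1}CX_k)<1$. Multiplying out gives $A_kV_k=A-(B-R_k)D^{-1}C$ and $D^{-1}C=D_k^{-1}CV_k$. These two identities and (1.3) give all the assertions. □

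We now replace $B$ by $tB$ and indicate the dependence on $t$. The next lemma is the familiar doubling property of Newton's method for power series (compare [11]).

**LEMMA 2.2.** *Let $k<\kappa$. For $0\le t\le1$, $X_k(t)$ and $R_k(t)$ are given by convergent power series with nonnegative coefficients. Moreover, $X_k(0)=0$ and $R_k(t)=O(t^{2^k})$.*

*Proof.* This is clear for $k=0$. Suppose it holds for $j<k$, and put $E(t)=M_0-M_j(t)$. This series has nonnegative coefficients, and $\rho(M_0^{-1}E(1))<1$. So

$$\operatorname{vec}H_j(t)=\sum_{l\ge0}\big(M_0^{-1}E(t)\big)^lM_0^{-1}\operatorname{vec}R_j(t)$$

has nonnegative coefficients, converges at $t=1$, and is $O(t^{2^j})$. Now use $R_{j+1}=H_jCH_j$. □

## 3. A bound for the stopping index

The main step is to take the logarithm of the determinant in (2.2), as one does for Spitzer's identity [12]. This produces an analytic function with bounded imaginary part whose first $2^k-1$ Taylor coefficients are given by the traces of the powers of $F$. The traces are then bounded below with Fejér's kernel, a standard device for power sums [10].

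**LEMMA 3.1.** *If* (2.1) *holds and $\rho=\rho(F)>1$, then*

$$2^k\le r+\frac{4r}{\sinh(\ln\rho)}.$$

*Proof.* Put $L=2^k$, $U(t)=A^{-1}X_k(t)C$, and $W(t)=X_k(t)D^{-1}C$. By (2.1), $\rho(U(1))<1$ and $\rho(W(1))<1$. By Lemma 2.2, the same is true at every complex $t$ with $|t|\le1$, and

$$\Phi(t)=\sum_{l\ge1}\frac1l\operatorname{tr}\big(U(t)^l+W(t)^l\big)$$

is a power series with nonnegative coefficients that converges there.

Both $U(t)$ and $W(t)$ have rank at most $r$. So $\Phi(t)$ is a sum of at most $2r$ terms $-\log(1-\lambda)$ with $|\lambda|<1$, and $|\operatorname{Im}\Phi(t)|<\pi r$. Hence $\tanh(\Phi/(4r))$ maps the unit disk into itself. It is real on the real axis, and the Schwarz–Pick lemma gives

$$\Phi'(s)\le\frac{4r}{1-s^2},\qquad 0\le s<1. \tag{3.1}$$

By (2.2) and Lemma 2.2,

$$\exp(-\Phi(t))=\det\big(I-tF+A^{-1}Z_k(t)\big)=\det(I-tF)+O(t^L).$$

Thus, for $1\le l<L$, the coefficient of $t^l$ in $\Phi$ is $(\operatorname{tr}F^l)/l$.

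The harmonic function $\frac12+\sum_{l=1}^{L-1}(1-l/L)\operatorname{Re}z^l$ is half of Fejér's kernel on the unit circle. It is therefore nonnegative for $|z|\le1$, and it equals $L/2$ at $z=1$. Sum it over the nonzero eigenvalues of $F/\rho$. There are at most $r$ of them, and one equals $1$. Using (3.1), we get

$$\frac L2\le\frac r2+\sum_{l=1}^{L-1}\rho^{-l}\operatorname{tr}F^l\le\frac r2+\rho^{-1}\Phi'(\rho^{-1})\le\frac r2+\frac{4r}{\rho-\rho^{-1}}.\qquad\square$$

Next we express $\delta$ in terms of $F(\mu)$. The criterion is in substance the M-matrix condition for existence studied by Guo [5]. We include a proof for completeness.

**PROPOSITION 3.2.** *We have $\exp(\delta)=\min_\mu\rho(F(\mu))$, and* (1.1) *has a positive solution if and only if $\delta\le0$.*

*Proof.* Since $B,C>0$, $\operatorname{tr}F(\mu)$ tends to infinity at both ends of the interval of definition. So the minimum is attained. As $F(\mu)$ is linear in $B$, it suffices to show that a positive solution exists if and only if $\rho(F(\mu))\le1$ for some $\mu$.

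Suppose this inequality holds, with $\mu=0$ after a shift. Let $v>0$ be a Perron vector of $F$, and put $w=D^{-1}Cv>0$. Then $Bw\le Av$. The sequence defined by $Y_0=0$ and $AY_{j+1}+Y_{j+1}D=Y_jCY_j+B$ is increasing. If $Y_jw\le v$, then

$$AY_{j+1}w=Y_jCY_jw-Y_{j+1}Cv+Bw\le Av,$$

so $Y_{j+1}w\le v$. The sequence therefore converges to a positive solution, and

$$Sw\le v. \tag{3.2}$$

Conversely, suppose $S$ exists. By Theorem 1.1 we can shift so that $\tau(A-SC)\ge0$ and $\tau(D-CS)\ge0$. Since $X_k<S$ and $C>0$, (2.1) then holds for every $k$. Lemma 3.1 forces $\rho(F)\le1$. □

**THEOREM 3.3.** *If* (1.1) *has no positive solution, then $\delta>0$, $\kappa$ is finite, and*

$$\kappa\le1+\log_2\Big(r+\frac{4r}{\sinh\delta}\Big).$$

*In particular, $\kappa\le1+\lfloor\log_2r\rfloor$ if $\sinh\delta>4r$.*

*Proof.* Let $k<\kappa$, and shift so that (2.1) holds. Proposition 3.2 gives $\ln\rho(F)\ge\delta>0$, so $2^k\le r+4r/\sinh\delta$ by Lemma 3.1. If $\sinh\delta>4r$, the integer $2^k$ is at most $r$. □

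*Remark 3.1.* A run that has not failed also carries information. If $k<\kappa$ and $2^k>r$, then the equation has a positive solution once $B$ is multiplied by $\exp(-4r/(2^k-r))$.

*Remark 3.2.* The logarithmic dependence on the dimension fails for general quadratic systems with nonnegative coefficients. Consider $x_1=t$, $x_{j+1}=x_j^2$ for $1\le j\le N-2$, and $x_N=x_{N-1}+x_N^2$. The Jacobians at the first $N-1$ Newton iterates are unit triangular M-matrices, however large $t$ is.

For rank one the worst case can be found exactly.

**THEOREM 3.4.** *Suppose $C$ has rank one and* (1.1) *has no positive solution. Let $\theta=\arccos(\exp(-\delta/2))$. Then*

$$\kappa\le\Big\lceil\log_2\frac{\pi}{2\theta}\Big\rceil,$$

*with equality when $m=n=1$.*

*Proof.* Shift so that (2.1) holds for $K=\kappa-1$. For $k\le K$ the matrices $P_k,T_k,T_k'$ have rank one. Let $\rho_k,x_k,y_k$ be their traces, which are also their spectral radii. For $k<K$ we have $x_k,y_k<1$, because $A_{k+1}$ and $D_{k+1}$ are M-matrices. Taking traces and determinants in (2.2) and (2.3), we find

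$$\rho_k=x_k+y_k,\qquad \rho_k-1=(1-x_k)(1-y_k)(\rho_{k+1}-1).$$

Since $\rho_0=\rho(F)\ge\exp(\delta)$, we can write $\rho_k=\sec^2\theta_k$ with $0<\theta_k<\pi/2$ and $\theta_0\ge\theta$. For $k<K$ we have $\rho_k<2$, so $\theta_k<\pi/4$, and

$$\tan^2\theta_{k+1}\ge\frac{\rho_k-1}{(1-\rho_k/2)^2}=\tan^2 2\theta_k.$$

Hence $2^K\theta\le\theta_K<\pi/2$, which is the bound.

A scalar equation can be scaled to $X^2-2X+\sec^2\theta=0$. Then $1-X_k=\tan\theta\cot(2^k\theta)$, and $\kappa$ is the least $k$ with $2^k\theta\ge\pi/2$. □

*Example 3.1.* The transport equation of [7] without angular shift has

$$A=D^T=\operatorname{diag}\big(1/(cw_i)\big)-\mathbf 1q^T,\qquad B=\mathbf 1\mathbf 1^T,\qquad C=qq^T,$$

where $w_i,q_i>0$ and $\sum_i w_iq_i=\frac12$. Take $1<c<2$, beyond the range $c\le1$ considered there. Conditions (1.2) still hold, and $\rho(F(\mu))=f(\mu)f(-\mu)$ with $f(\mu)=q^T(A+\mu I)^{-1}\mathbf 1$. As the Laplace transform of a nonnegative function, $f$ is log-convex. So $\exp(\delta/2)=f(0)=c/(2-c)$, and $\theta=2\arctan\sqrt{c-1}$. For $c=1+10^{-6}$ we obtain $\kappa\le10$, for every $n$ and every quadrature rule.

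In [7, Algorithm 4.4], Newton's method is started from a fixed-point iterate. Such an iterate has a positive residual (see the proof of [7, Proposition 4.1]), so the next result applies to it.

**PROPOSITION 3.5.** *Let $Y_0\ge0$ and $\mathcal R(Y_0)>0$. The stopping index of the Newton sequence $\{Y_k\}$ started at $Y_0$ is at most $\kappa$.*

*Proof.* Suppose that $E=Y_k-X_k\ge0$, that $\mathcal R(Y_k)>0$, and that the step $G=Y_{k+1}-Y_k$ is positive. Then the matrix of the Sylvester equation at $Y_k$ is an M-matrix, and hence so is $M_k$. Also $\mathcal R(Y_{k+1})=GCG>0$, and $E'=Y_{k+1}-X_{k+1}$ satisfies

$$A_kE'+E'D_k=ECE+ECG+GCE\ge0.$$

So $E'\ge0$, and the result follows by induction. □

## 4. Nearly solvable equations

As $\delta\to0$, the bound in Theorem 3.4 is about half of that in Theorem 3.3. We now recover this factor without a restriction on the rank. To do so we scale $B$ down until $\rho(F)=1$, estimate the Newton residuals of the scaled equation, and return to the given equation by convexity.

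Until the end of Lemma 4.3, assume that $A$ and $D$ are M-matrices and $\rho(F)=1$. Then $Q$ is a Z-matrix with negative off-diagonal entries, and there are $u,v>0$ with $u^TQ=0$ and $Qv=0$. Let $w=D^{-1}Cv$. By (3.2), the vector $b=V_kv=v-X_kw$ is positive. Since $D_kw=Cb>0$ and $A_kb=R_kw>0$, (2.1) holds for all $k$.

We fix $k$ and put $a^T=u^TA_k$. From (2.2),

$$A_kb=Z_kv>0,\qquad a^TV_k=u^TZ_k>0,\qquad P_kb=b,\qquad a^TP_k=a^T. \tag{4.1}$$

In particular, $a>0$. The quantity to be estimated is

$$N_k=a^Tb=u^TR_kw.$$

Let $a',b'$ be the corresponding vectors for $k+1$. By (2.3), $a'^T=a^T(I-T_k)$ and $b'=(I-T_k')b=T_kb$. Put

$$\pi_i=a_ib_i,\qquad \alpha_i=a_i'/a_i,\qquad \beta_i=b_i'/b_i.$$

Then $0<\alpha_i,\beta_i<1$, $N_k=\sum_i\pi_i$, and $N_{k+1}=\sum_i\pi_i\alpha_i\beta_i$.

Give the edges of the complete graph on $\{1,\dots,m\}$ the weights $\omega_{ij}=-u_iQ_{ij}v_j-u_jQ_{ji}v_i>0$, which do not depend on $k$. The matrix $(u_iQ_{ij}v_j)$ has zero row and column sums, so for all real $\phi$,

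$$\sum_{i,j}\phi_iu_iQ_{ij}v_j\phi_j=\frac12\sum_{i<j}\omega_{ij}(\phi_i-\phi_j)^2. \tag{4.2}$$

We shall show that $\alpha+\beta$ has mean close to $1$ on a set that is weakly joined to its complement. We then show that the covariance of $\alpha$ and $\beta$ is small on a set that is well connected.

**LEMMA 4.1.** *For every $\Gamma\subseteq\{1,\dots,m\}$,*

$$\Big|\sum_{i\in\Gamma}\pi_i(\alpha_i+\beta_i-1)\Big|\le\frac12\sum_{i\in\Gamma,\ j\notin\Gamma}\omega_{ij}.$$

*Proof.* Write $x_\Gamma$ for the vector $x$ with its entries outside $\Gamma$ replaced by zero, and let $\Gamma^c$ be the complement of $\Gamma$. The sum on the left equals $a_\Gamma^TT_kb_{\Gamma^c}-a_{\Gamma^c}^TT_kb_\Gamma$. Since $0\le T_k\le P_k$, (4.1) shows that its modulus is at most

$$J=a_\Gamma^TP_kb_{\Gamma^c}=a_{\Gamma^c}^TP_kb_\Gamma=a_\Gamma^T(I-P_k)b_\Gamma.$$

The row vector $a_\Gamma^T(I-P_k)$ is nonnegative on $\Gamma$ and nonpositive on $\Gamma^c$. The vectors $V_kv_\Gamma-b_\Gamma$ and $Qv_\Gamma$ have the same sign pattern, because $V_k$ and $Q$ are Z-matrices. Also $0\le a_\Gamma^TA_k^{-1}\le u^T$. Therefore

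$$J\le a_\Gamma^T(I-P_k)V_kv_\Gamma=a_\Gamma^TA_k^{-1}Qv_\Gamma\le u_\Gamma^TQv_\Gamma.$$

Now apply (4.2) to the indicator vector of $\Gamma$. □

**LEMMA 4.2.** *If $i\ne j$ are joined by a path of $\ell$ edges, each of weight at least $\omega>0$, then*

$$\pi_i\pi_j\,|\alpha_i-\alpha_j|\,|\beta_i-\beta_j|\le 2\ell N_k^3/\omega.$$

*Proof.* A hat denotes deletion of the index $i$ from a vector, or from the rows and columns of a matrix.

Let $M$ be an M-matrix with inverse $G$, and let $y>0$ satisfy $My\ge0$. The vector $y-(y_q/G_{qq})Ge_q$ vanishes at $q$, and its image under $M$ is nonnegative away from $q$. It is therefore nonnegative, that is,

$$G_{pq}\,y_q\le G_{qq}\,y_p\quad\text{for all }p,q. \tag{4.3}$$

Take $M=A_k$. Both $b$ and $b'$ satisfy (4.3), since $A_kb'\ge A_{k+1}b'>0$. So $\beta_i/\beta_j$ and $\beta_j/\beta_i$ are both at least $G_{ij}G_{ji}/(G_{ii}G_{jj})$, and

$$|\beta_i-\beta_j|\le1-\frac{G_{ij}G_{ji}}{G_{ii}G_{jj}}=\frac{(\hat A_k^{-1})_{jj}}{G_{jj}}.$$

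Moreover, (4.3) gives $u_jb_j=\sum_pa_pG_{pj}b_j\le N_kG_{jj}$. The same argument applies to $M=V_k^T$ and the vectors $a,a'$. Thus

$$|\beta_i-\beta_j|\le\frac{N_k(\hat A_k^{-1})_{jj}}{u_jb_j},\qquad|\alpha_i-\alpha_j|\le\frac{N_k(\hat V_k^{-1})_{jj}}{v_ja_j}. \tag{4.4}$$

We next compare the product of these two diagonal entries with $(\hat Q^{-1})_{jj}$. Let $-f$ be the $i$th column of $A_k$ and $-g^T$ the $i$th row of $V_k$, each without its $i$th entry. Then $f,g\ge0$, and by (2.2)

$$W=\hat A_k\hat V_k-\hat Z_k=\hat Q-fg^T$$

is a Z-matrix. From (4.1) and $V_kv=b$ we have

$$\hat A_k\hat b>b_if+\hat Z_k\hat v,\qquad \hat v\ge\hat V_k^{-1}\hat b,\qquad a_ig^T\hat V_k^{-1}\le\hat a^T.$$

Put $E=\hat A_k^{-1}\hat Z_k\hat V_k^{-1}\ge0$. The first two inequalities give $(I-E)\hat b>b_i\hat A_k^{-1}f\ge0$. So $I-E$ is an M-matrix, and

$$W^{-1}=\hat V_k^{-1}(I-E)^{-1}\hat A_k^{-1}\ge\hat V_k^{-1}\hat A_k^{-1}\ge0,\qquad g^TW^{-1}f\le\frac{\hat a^T\hat b}{\pi_i}.$$

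Hence $W$ and $\hat Q$ are M-matrices, and $\det\hat Q/\det W=1+g^TW^{-1}f\le N_k/\pi_i$. Since $W\le\hat Q$, the $(j,j)$ cofactor of $W$ is at most that of $\hat Q$. Consequently

$$(\hat A_k^{-1})_{jj}(\hat V_k^{-1})_{jj}\le(W^{-1})_{jj}\le\frac{N_k}{\pi_i}(\hat Q^{-1})_{jj}. \tag{4.5}$$

By (4.4) and (4.5), it remains to show that $\gamma=(\hat Q^{-1})_{jj}/(u_jv_j)$ is at most $2\ell/\omega$. Define $h$ by $h_i=0$ and $\hat h=\hat Q^{-1}e_j/u_j$, and put $\phi_p=h_p/v_p$. Then $\phi_i=0$, $\phi_j=\gamma$, and the left side of (4.2) equals $\gamma$. By the Cauchy–Schwarz inequality along the path, the right side is at least $\omega\gamma^2/(2\ell)$. □

**LEMMA 4.3.** *With $\Lambda=(4m)^{5(m-1)}$, we have $N_k\le\Lambda\,4^{-k}N_0$ for all $k$.*

*Proof.* Lemma 4.1 for the whole index set gives $\sum_i\pi_i(\alpha_i+\beta_i)=N_k$. Since $2\alpha_i\beta_i\le\alpha_i+\beta_i$,

$$N_{k+1}\le N_k/2. \tag{4.6}$$

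Fix a spanning tree of maximum weight. For a given $k$, delete its edges of weight less than $N_k$, and call the remaining components clusters. Let $\omega^-$ be the largest deleted weight, or $0$ if there is none. Let $\omega^+$ be the smallest remaining weight, or $\infty$ if there is none. By maximality of the tree, $\omega_{ij}\le\omega^-$ whenever $i$ and $j$ lie in different clusters.

For a cluster $\Gamma$ let $\pi(\Gamma)=\sum_{i\in\Gamma}\pi_i$, and let $\bar\alpha,\bar\beta$ be the means over $\Gamma$ with weights $\pi_i$. Then

$$\sum_{i\in\Gamma}\pi_i\alpha_i\beta_i=\pi(\Gamma)\bar\alpha\bar\beta+\frac1{\pi(\Gamma)}\sum_{i<j\text{ in }\Gamma}\pi_i\pi_j(\alpha_i-\alpha_j)(\beta_i-\beta_j).$$

The last term is at most $\pi(\Gamma)/4$, since variables in $[0,1]$ have covariance at most $1/4$. By Lemma 4.2 it is also at most $|\Gamma|^3N_k^3/(\omega^+\pi(\Gamma))$. So it is at most the geometric mean of these bounds, namely $\frac12N_k(|\Gamma|^3N_k/\omega^+)^{1/2}$.

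For the first term write $\bar\alpha+\bar\beta=1+s_\Gamma$. Then $|s_\Gamma|\le1$, so $4\bar\alpha\bar\beta\le1+2s_\Gamma+|s_\Gamma|$. Lemma 4.1 gives $\sum_\Gamma\pi(\Gamma)s_\Gamma=0$ and $\sum_\Gamma\pi(\Gamma)|s_\Gamma|\le m^2\omega^-/2$. Summing over the clusters, we obtain

$$\frac{4N_{k+1}}{N_k}\le1+\frac{m^2\omega^-}{2N_k}+\Big(\frac{4m^3N_k}{\omega^+}\Big)^{1/2}. \tag{4.7}$$

Define

$$\varphi(x)=\begin{cases}\min\{2,\ 1+m^2/(2x)\},&x>1,\\ \min\{2,\ 1+(4m^3x)^{1/2}\},&0<x\le1.\end{cases}$$

By (4.6) and (4.7), $4N_{k+1}/N_k\le\prod_\omega\varphi(N_k/\omega)$, where $\omega$ runs over the $m-1$ weights of the tree. For each $\omega$, (4.6) gives

$$\prod_{k\ge0}\varphi(N_k/\omega)\le\prod_{l\ge0}\min\{2,\,1+m^22^{-l-1}\}\ \prod_{l\ge0}\min\{2,\,1+(4m^32^{-l})^{1/2}\}.$$

In the first product, the factors equal to $2$ contribute at most $m^2$ and the others at most $2\exp(1)$. In the second, the corresponding contributions are at most $8m^3$ and $2\exp(1+\sqrt2)$. Since $32\exp(2+\sqrt2)<4^5$, the lemma follows. □

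*Remark 4.1.* The argument was suggested by a known interpretation: Newton iterates sum over trees of bounded Horton–Strahler order [4]. The numbers $N_k$ then play the role of branch counts. Their ratio is $4$ for the level set tree of a symmetric random walk [14].

We now return to equations with no positive solution.

**THEOREM 4.4.** *If $0<\delta\le1$, then $\kappa\le\frac12\log_2(1/\delta)+\frac52m\log_2(4m)$.*

*Proof.* Shift so that (2.1) holds for $K=\kappa-1$, and put $t_0=1/\rho(F)\le\exp(-\delta)$. Lemma 4.3 applies to the equation with $t_0B$ in place of $B$. Let $u,v,w,a,b,N_k$ refer to that equation, so that $N_0=t_0u^TBw$.

Let $k\le K$. By Lemma 2.2 and the Neumann series for $A_k(t)^{-1}$ and $D_k(t)^{-1}$, the matrix $P_k(t)$ is a power series with nonnegative coefficients, convergent at $t=1$. Its entries are thus log-convex functions of $s=\ln t$. Kingman's theorem [8] states that the spectral radius of a positive matrix with log-convex entries is log-convex. So $\psi(s)=\ln\rho(P_k(\exp s))$ is convex for $s\le0$.

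By (4.1), $\psi(\ln t_0)=0$. Differentiate the identity

$$A-tBD^{-1}C=A_k(t)\big(I-P_k(t)\big)V_k(t)$$

at $t_0$, and multiply by $u^T$ on the left and $v$ on the right. In view of (4.1), the result is $u^TBw=a^T\frac{dP_k}{dt}(t_0)\,b$. Hence $\psi'(\ln t_0)=N_0/N_k$. Convexity and Lemma 4.3 now give

$$\ln\rho(P_k(1))\ge\delta N_0/N_k\ge4^k\delta/\Lambda.$$

At $t=1$, consider the equation $\mathcal R(X_k+Y)=YCY-YD_k-A_kY+R_k=0$. It satisfies (1.2), its Newton iterates are $X_{k+j}-X_k$, and its matrix $F$ is $P_k(1)$. Apply Lemma 3.1 to it, with index $K-k$ and $r=m$. With $\sigma=2(\Lambda/\delta)^{1/2}$, this gives

$$2^K\le m\big(2^k+\sigma^22^{-k}\big),\qquad0\le k\le K.$$

Choose $k\ge0$ with $\sigma/2<2^k\le\sigma$. If $k\le K$, then $2^K\le\frac52m\sigma$, and if $k>K$ this inequality is immediate. Thus $2^\kappa\le10m(\Lambda/\delta)^{1/2}\le(4m)^{5m/2}\delta^{-1/2}$. □

## 5. Sharpness of the bounds

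Our examples have $m=n$ and start from

$$A=\operatorname{diag}(a_l),\qquad D=\operatorname{diag}(d_l),\qquad C=\operatorname{diag}(g_la_ld_l),\qquad B\ge0,$$

with $a_l,d_l,g_l>0$. In the variables $y_{ij}=(a_i+d_j)x_{ij}$, equation (1.1) becomes

$$y_{ij}=b_{ij}+\sum_lg_l\,\frac{d_l}{a_i+d_l}\,\frac{a_l}{a_l+d_j}\,y_{il}y_{lj}. \tag{5.1}$$

By its Jacobian we mean that of the left side minus the right side. The scaling preserves both the Newton sequence and the property that the Jacobian is an M-matrix.

The numbers $a_l,d_l$ will be powers of a parameter $\varepsilon$, and we study the limit of (5.1) as $\varepsilon\to0$. Suppose the Jacobians of the limit system at steps $0,\dots,k$ are M-matrices. By continuity the same holds for a small $\varepsilon>0$, and it still holds after a sufficiently small positive constant is added to all entries of $B$ and $C$. This gives an equation satisfying (1.2) with $\kappa\ge k+1$. The last perturbation can only increase $F(\mu)$.

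**THEOREM 5.1.** *For every integer $r\ge1$ and every $\delta_0>0$, there is an equation satisfying* (1.2) *with $m=n\le r$, $\delta\ge\delta_0$, and $\kappa\ge1+\lfloor\log_2r\rfloor$.*

*Proof.* Let $k=\lfloor\log_2r\rfloor$ and $m=2^k$. Indices are taken modulo $m$ in $\{1,\dots,m\}$, and $2^{\nu(l)}$ is the largest power of $2$ dividing $l$. Take $g_l=1$ and $a_l=d_l=\varepsilon^{\nu(l)}$. Let $b_{i,i+1}=\exp(\delta_0)$, with all other entries of $B$ zero. Then

$$\rho(F(\mu))^m=\exp(m\delta_0)\prod_l\frac{a_l^2}{a_l^2-\mu^2}\ge\exp(m\delta_0).$$

In the limit system, the term $y_{il}y_{lj}$ is present only if $\nu(l)\le\min\{\nu(i),\nu(j)\}$.

Call a pair $(i,i+2^q)$ with $2^q\mid i$ an arc of level $q$. Both its ends have $\nu\ge q$, and if $q<k$ exactly one has $\nu=q$. We claim that, for $s\le k$, the $s$th iterate is supported on arcs of level less than $s$ and its residual on arcs of level $s$. This is true for $s=0$.

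Assume the claim for $s$, and let $\mathcal N$ be the derivative of the quadratic part at the $s$th iterate. A term $y_{il}z_{lj}$ can contribute to $(\mathcal NZ)_{ij}$ only if $\nu(l)<\nu(i)$ and $\nu(l)<s$. A term $z_{il}y_{lj}$ can contribute only if $\nu(l)<\nu(j)$ and $\nu(l)<s$. Ordering the entries by $\nu(i)+\nu(j)$, we see that $\mathcal N$ is nilpotent. So the Jacobian $I-\mathcal N$ is an M-matrix.

Moreover, $\mathcal N$ annihilates the residual, so the Newton step equals the residual. If $s<k$, the next residual comes from pairs of arcs $(i,l),(l,j)$ of level $s$ with $\nu(l)=s$. For such a pair, $(i,j)$ is an arc of level $s+1$. This proves the claim, and the Jacobians at steps $0,\dots,k$ are M-matrices. □

The next example contains a discrete version of Newton's method for the differential equation $h'=h^2$. Kovchegov and Zaliapin [9] met that iteration in their study of Kingman's coalescent, and found numerically a Horton ratio of about $3.04$ rather than $4$. We use an explicit estimate with the ratio $7/2$.

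**THEOREM 5.2.** *Let $m\ge2$ and $0<\delta_0\le\frac16(2/7)^m$. There is an equation satisfying* (1.2) *with $n=m$, $\delta\ge\delta_0$, and*

$$\kappa\ge\tfrac12\log_2(1/\delta_0)+\frac m{11}-2.$$

*Proof.* Put $p=m-1$ and $\eta=2\delta_0(7/2)^p<1/9$. Take $B=\mathbf 1\mathbf 1^T$ and

$$a_l=\varepsilon^{2l},\qquad d_l=\varepsilon^{2l-1},\qquad g_l=\tfrac52(2/7)^l\qquad(1\le l\le p),$$

$$a_m=d_m=\varepsilon^{2m},\qquad g_m=(1+\eta)(2/7)^p.$$

For $|\mu|<\varepsilon^{2m}$,

$$\rho(F(\mu))=\sum_l\frac{g_la_ld_l}{(a_l+\mu)(d_l-\mu)}.$$

The last term is at least $g_m$, and the others tend to $g_l$ uniformly in $\mu$. Since $\sum_lg_l=1+2\delta_0>\exp(\delta_0)$, we obtain $\delta\ge\delta_0$ for small $\varepsilon$.

The limit of (5.1) is

$$y_{ij}=1+\sum_{l\le\min\{i,\,j-1\}}g_l\,y_{il}y_{lj},$$

with the additional term $\frac14g_my_{mm}^2$ when $i=j=m$. Its right side preserves the subspace of matrices with

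$$y_{ij}=(7/2)^l\zeta_l,\qquad l=\min\{i,j-1\},\qquad (i,j)\ne(m,m).$$

So the Newton iterates stay in this subspace. Put $\chi=1-\frac12g_my_{mm}$. After subtracting consecutive equations and rescaling, which does not affect Newton's method, the system reads

$$\zeta_0=1,\qquad 7\zeta_l=2\zeta_{l-1}+5\zeta_{l-1}\zeta_l\quad(1\le l\le p),\qquad\chi^2=1-(1+\eta)\zeta_p.$$

The Jacobian of the full limit system is triangular in the lexicographic order. Its diagonal entries are of the forms $1$, $1-\frac57\zeta_l$, and $\chi$. It is therefore an M-matrix as long as all $\zeta_l\le1$ and $\chi>0$.

The iterates start from $\zeta_l^{(0)}=0$ and $\chi_0=1$. They satisfy $\zeta_0^{(k+1)}=1$ and

$$\zeta_l^{(k+1)}=\Theta\big(\zeta_{l-1}^{(k)},\zeta_l^{(k)},\zeta_{l-1}^{(k+1)}\big),\qquad\chi_{k+1}=\frac{\chi_k^2+1-(1+\eta)\zeta_p^{(k+1)}}{2\chi_k},$$

where

$$\Theta(x,y,z)=\frac{2z+5y(z-x)}{7-5x}=y+\frac{2z+5yz-7y}{7-5x}.$$

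As long as all $\zeta_l^{(k)}\le1$, the next step of the $\zeta$-subsystem is nonnegative, because its Jacobian is an M-matrix and its residual is nonnegative. Thus $\Theta(x,y,z)\ge y$ at the arguments that occur. Such arguments may be replaced by upper bounds $\bar x,\bar y,\bar z$ with $\bar x\le\bar z\le1$ without decreasing $\Theta$: raise first $z$, then $x$, then $y$. Now

$$\Theta(1,1,1)=1,\qquad\Theta(\tfrac45,\tfrac25,1)=\tfrac45,\qquad\Theta(s,s/2,2s)\le s\quad(0\le s\le\tfrac25).$$

Induction on $k$, and on $l$ for each $k$, gives $\zeta_l^{(k)}\le1$ always, and $\zeta_l^{(k)}\le\frac45\,2^{k-l}$ for $k\le l$.

For $k<p$ it follows that $1-(1+\eta)\zeta_p^{(k+1)}\ge1/9$, and hence $\chi_{k+1}\ge1/3$. For $k\ge p$ and $\chi_k>0$ we have $\chi_{k+1}\ge(\chi_k^2-\eta)/(2\chi_k)$, and the right side increases with $\chi_k$. With $\theta=\arctan(3\sqrt\eta)$, we conclude that

$$\chi_{p+j}\ge\sqrt\eta\,\cot(2^j\theta)>0\qquad\text{whenever }2^j\theta<\pi/2.$$

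This condition holds if $2^{j+1}\sqrt\eta\le1$. Therefore

$$\kappa\ge p+\big\lfloor\tfrac12\log_2(1/\eta)\big\rfloor\ge\tfrac12\log_2(1/\delta_0)+p\big(1-\tfrac12\log_2\tfrac72\big)-\tfrac32.$$

Since $1-\frac12\log_2\frac72>\frac1{11}$, the proof is complete. □

## 6. Conclusions

Under (1.2) and in exact arithmetic, loss of monotonicity in Newton's method detects every equation that has no positive solution. The delay is bounded in terms of $\delta$ and the rank of $C$ alone. The worst case has been determined exactly for rank one and for $\sinh\delta>4r$. For fixed $\delta$ it is $\log_2r+O(1)$ as $r\to\infty$, and for fixed $m$ it is $\frac12\log_2(1/\delta)+O(1)$ as $\delta\to0$. By Theorem 5.2, these two laws cannot be combined into a bound $\frac12\log_2(1/\delta)+O(\log m)$.

Some points are not settled here. Our upper and lower bounds for the additive term in (1.5) differ by a factor of order $\log m$. If only an additive term $O(\log m)$ is allowed, the best coefficient of $\log_2(1/\delta)$ is at most $1$ by Theorem 3.3 and at least $1/\log_2(7/2)\approx0.553$ by the proof of Theorem 5.2; we have not determined it. Finally, we have not analyzed rounding errors, or the tolerance with which the sign of a Newton step is tested in [7, Algorithm 4.4].

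## REFERENCES

[1] A. BERMAN AND R. J. PLEMMONS, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[2] D. A. BINI, B. IANNAZZO, AND B. MEINI, *Numerical Solution of Algebraic Riccati Equations*, SIAM, Philadelphia, 2012.

[3] J. ESPARZA, S. KIEFER, AND M. LUTTENBERGER, *Computing the least fixed point of positive polynomial systems*, SIAM J. Comput., 39 (2010), pp. 2282–2335.

[4] J. ESPARZA, S. KIEFER, AND M. LUTTENBERGER, *Newtonian program analysis*, J. ACM, 57 (2010), article 33.

[5] C.-H. GUO, *Nonsymmetric algebraic Riccati equations and Wiener–Hopf factorization for M-matrices*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 225–242.

[6] C.-H. GUO AND N. J. HIGHAM, *Iterative solution of a nonsymmetric algebraic Riccati equation*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 396–412.

[7] C.-H. GUO AND A. J. LAUB, *On the iterative solution of a class of nonsymmetric algebraic Riccati equations*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 376–391.

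[8] J. F. C. KINGMAN, *A convexity property of positive matrices*, Quart. J. Math. Oxford Ser. (2), 12 (1961), pp. 283–284.

[9] Y. KOVCHEGOV AND I. ZALIAPIN, *Horton self-similarity of Kingman's coalescent tree*, Ann. Inst. Henri Poincaré Probab. Stat., 53 (2017), pp. 1069–1107.

[10] H. L. MONTGOMERY, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*, AMS, Providence, RI, 1994.

[11] C. PIVOTEAU, B. SALVY, AND M. SORIA, *Algorithms for combinatorial structures: well-founded systems and Newton iterations*, J. Combin. Theory Ser. A, 119 (2012), pp. 1711–1773.

[12] F. SPITZER, *A combinatorial lemma and its application to probability theory*, Trans. Amer. Math. Soc., 82 (1956), pp. 323–339.

[13] A. STEWART, K. ETESSAMI, AND M. YANNAKAKIS, *Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata*, J. ACM, 62 (2015), article 30.

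[14] I. ZALIAPIN AND Y. KOVCHEGOV, *Tokunaga and Horton self-similarity for level set trees of Markov chains*, Chaos Solitons Fractals, 45 (2012), pp. 358–372.
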